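# Vicuña: The Exact Exponent of Conjunctive Query Evaluation by Joins, Projections, and Generic Partitioning

Claude

*Autonomous unpublished manuscript*

**Abstract.** For each fixed conjunctive query, we determine the best worst-case exponent of a plan that uses binary joins, projections, and generic partitioning, and that finishes each nonempty branch on a tree decomposition. A partition is *generic* if it respects the automorphisms of the input, as degree-based partitions do. The exponent is a new hypergraph measure, the *local entropic width*. A greedy algorithm, Vicuña, attains it up to a factor $N^{o(1)}$ and a term linear in the output, without computing any width. The new measure lies between entropic width and submodular width, and either inequality can be strict. Thus Vicuña beats the submodular-width bound polynomially on some queries. We also construct a Boolean query, with no degree constraints, on which plans with $N^{o(1)}$ branches cannot attain entropic width even if their partitions are arbitrary. Our lower bounds are unconditional, but they concern plans and not arbitrary algorithms.

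## 1 Introduction

**Background.** Every fixed conjunctive query can be evaluated in time polynomial in the database size $N$, and a basic goal of database theory is to find the best exponent. For combinatorial algorithms, the best general bound that we know of in the literature is the *submodular width* $\mathsf{subw}$.

- Marx [15] introduced this width, along with a procedure that partitions relations until their degrees are uniform. Berkholz and Schweikardt [9] used his approach to obtain exponent $2\,\mathsf{subw}+\epsilon$.
- Abo Khamis, Ngo, and Suciu obtained exponent $\mathsf{subw}$ with PANDA [4] and PANDAExpress [5]. These algorithms turn proofs of Shannon inequalities into plans.
- Abo Khamis and Chen obtained exponent $\mathsf{subw}+\epsilon$ with Jaguar [2] and Guanaco [1]. Guanaco uses no proof. It alternates between making relations uniform and performing any join whose size fits a budget set by $\mathsf{subw}$.

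All of these algorithms are built from joins, semijoins, and data partitioning. Abo Khamis and Chen [1] suggest that submodular width is a natural barrier for these primitives. Bringmann and Gorbachev [10] compare several degree-based frameworks, and report no pattern on which a combinatorial algorithm beats it. Fast matrix multiplication can do better [3], but it is not among these primitives.

There is a second candidate for the barrier. Replacing polymatroids by entropy functions in the definition of $\mathsf{subw}$ gives the *entropic width* $\mathsf{entw}$ [4]. This measure arises in tight bounds for semiring circuits [12], and Lanzinger, Merkl, and Suciu [13] showed that it can be smaller than $\mathsf{subw}$. Evaluating queries in entropic-width time is an open problem posed in [2].

**Contributions.** We show that neither candidate is the barrier, and we identify the barrier for generic partitioning. We formalize the primitives as *plans*, whose nonempty branches must end on a tree decomposition. We define the *local entropic width* $\mathsf{locw}$, which satisfies $\mathsf{entw}\le\mathsf{locw}\le\mathsf{subw}$, and prove the following.

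1. Every fixed conjunctive query can be evaluated in time $N^{\mathsf{locw}+o(1)}+O(\mathsf{OUT})$ by a deterministic algorithm that executes a generic plan (Theorem 5.3).
2. For every query and every $\epsilon>0$, there are arbitrarily large inputs on which every generic plan has a relation of size at least $N^{\mathsf{locw}-\epsilon}$ (Theorem 6.1).
3. Some Boolean query has $\mathsf{locw}<\mathsf{subw}$ (Theorem 7.2).
4. Some Boolean query has $\mathsf{entw}<\mathsf{locw}$. For this query, entropic width is also out of reach of non-generic plans with $N^{o(1)}$ branches (Theorem 7.5).

The last result answers the question of [2] negatively for such plans. The algorithm also exploits degree constraints without being told them (Note 5.4), which was left open for Guanaco.

Vicuña keeps the outline of Guanaco and makes two changes. It always takes the join with the smallest size estimate, stopping as soon as a tree decomposition is available. It also partitions until the relations carry nearly consistent probability distributions of nearly maximum entropy. The second change lets us turn any state in which all joins are expensive into an input that is hard for every generic plan.

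Several ingredients come from elsewhere. Locally consistent distributions are standard in graphical models [18], and we find them by multiplicative weights [7]. Our repair lemma combines signed global measures, as in [6], with a smoothing step in the spirit of [17]. Our hard inputs use the type classes of Chan and Yeung [11], which were applied to size bounds in [4]. Bottleneck arguments for sequences of binary joins appear in [14, 16].

## 2 Preliminaries

Throughout, $H=(V,E)$ is a fixed hypergraph in which every vertex lies in an edge, and $X\subseteq V$ is the set of free variables. The Boolean case is $X=\emptyset$, and there we omit $X$. We work in the RAM model, and hidden constants depend on $H$.

Logarithms have base 2, and $\mathsf{Ent}$ denotes entropy. We write $\cdot|_S$ for the restriction of a map, the projection of a relation, and the marginal of a measure. For a set function $g$, we write $g(ST)$ for $g(S\cup T)$ and $g(T\mid S)$ for $g(ST)-g(S)$.

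### 2.1 Tree decompositions and widths

A *tree decomposition* assigns a *bag* of variables to each node of a tree, so that every edge lies in a bag and the nodes containing any given variable form a subtree. It is *free-connex* if $X=\emptyset$ or the bags of some subtree have union $X$. We call a free-connex tree decomposition simply a *decomposition*.

A *polymatroid* is a monotone submodular function $g$ on the subsets of $V$ with $g(\emptyset)=0$. It is *almost entropic* if it is a limit of functions $S\mapsto t\cdot\mathsf{Ent}(\mu|_S)$, where $t>0$ and $\mu$ is a finitely supported distribution on assignments to $V$. A set function is *edge-dominated* if it is at most 1 on every edge.

The *width* of $g$ is the minimum, over decompositions, of the largest value of $g$ on a bag. The maximum width of an edge-dominated polymatroid is $\mathsf{subw}(H,X)$. The maximum width of an edge-dominated almost entropic function is $\mathsf{entw}(H,X)$. Both maxima are attained, by compactness, and both are at least 1.

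We use two known inequalities. *Shearer's inequality* says that if a polymatroid $g$ is at most $L$ on all $k$-element subsets of $Q$, and $|Q|\ge k$, then $g(Q)\le |Q|L/k$. The *Zhang–Yeung inequality* [20] says that, for almost entropic $h$ and any sets $A,B,C,D$,

$$
\begin{aligned}
h(CD)\le{}&3h(AB)+3h(AC)+3h(BC)+h(AD)+h(BD)\\
&-4h(ABC)-h(ABD)-2h(A)-2h(B)-h(C).
\end{aligned}\tag{1}
$$

It also holds for $h(\cdot\mid P)$ for any set $P$, by averaging over the values of $P$ and taking limits.

### 2.2 Configurations

Following [1], a *configuration* consists of a family $\mathcal R$ of *realized* subsets of $V$ and, for each $S\in\mathcal R$, a relation $F_S$ of maps from $S$ to a finite domain. An *answer* is a map $f$ on $V$ with $f|_S\in F_S$ for all $S\in\mathcal R$.

An *input* is a configuration $C_0$ with $\mathcal R=E$. Let $N$ be the size of its largest relation; we assume $N\ge2$. The task is to list the restrictions of its answers to $X$. Their number is $\mathsf{OUT}$.

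A configuration is *$\pi$-consistent* if $\mathcal R$ is closed under subsets, all relations are nonempty, and $F_T|_S=F_S$ whenever $S\subseteq T\in\mathcal R$. In that case, $\mathrm{maxdeg}(T|S)$ is the largest number of extensions in $F_T$ of a tuple of $F_S$.

We use two standard facts.

- Exhaustive projections and semijoins preserve the answers, and yield either a $\pi$-consistent configuration or an empty relation. The result can be computed in linear time [1, 9].
- Given one relation for each bag of a decomposition, the Yannakakis algorithm lists the projection of their join onto $X$ in time linear in its input and output [8, 19].

### 2.3 Plans

A *plan* for an input $C_0$ is a finite tree of configurations with root $C_0$. Each inner node performs one of three operations.

- **Project:** for $S\subseteq T\in\mathcal R$, compute the relation $F_T|_S$ on $S$.
- **Join:** for $S,T\in\mathcal R$, compute the relation $F_S\bowtie F_T$ on $S\cup T$.
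- **Split:** partition one relation, and create one child for each part.

A computed relation is added to the configuration. If its variable set was already realized, it is intersected with the old relation. Semijoins are thus a special case. Each leaf must have an empty relation or realize all bags of a decomposition.

The *peak* of a plan is the largest size of an input or computed relation. An *automorphism* of $C_0$ is a permutation of the domain that preserves every input relation. A plan is *generic* if every part of every split is preserved by every automorphism of $C_0$.

A plan is generic, in particular, if it splits only by degrees or by other statistics that do not depend on the names of values. A plan may be tailored to its input, and it is not charged for finding its splits.

### 2.4 Local entropic width

Call a family $\mathcal R\supseteq E$ *unfinished* if it is closed under subsets and does not contain all bags of any decomposition. A pair $S,T\in\mathcal R$ *leaves* $\mathcal R$ if $S\cup T\notin\mathcal R$. An unfinished family has such a pair, because it contains all singletons but not $V$.

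A *local distribution* on $\mathcal R$ consists of a distribution $\mu_S$ on assignments to $S$ for each $S\in\mathcal R$, over a finite domain, such that $\mu_T|_S=\mu_S$ whenever $S\subseteq T$. These need not be the marginals of one distribution on $V$.

Let $\Gamma(\mathcal R)$ be the closure of the set of functions $S\mapsto t\cdot\mathsf{Ent}(\mu_S)$, over all $t>0$ and all local distributions on $\mathcal R$. For $h\in\Gamma(\mathcal R)$, put

$$
\mathsf{cost}(h)=\min_{S,T\text{ leaves }\mathcal R}\big(h(S)+h(T)-h(S\cap T)\big).
$$

**Definition 2.1.** The *local entropic width* $\mathsf{locw}(H,X)$ is the maximum of 1 and of the values $\mathsf{cost}(h)$, over all unfinished $\mathcal R$ and all edge-dominated $h\in\Gamma(\mathcal R)$.

These functions satisfy $0\le h(S)\le|S|$. They therefore form a compact set, and the maximum is attained.

**Lemma 2.2.** *Let $\mathcal R$ be unfinished, let $h\in\Gamma(\mathcal R)$ be edge-dominated, and let $c=\mathsf{cost}(h)$. Define $g(S)=\min(h(S),c)$ for $S\in\mathcal R$, and $g(S)=c$ otherwise. Then $g$ is an edge-dominated polymatroid.*

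*Proof.* Only submodularity needs an argument. If $g(S)=c$ or $g(T)=c$, it follows from monotonicity. Otherwise $S,T\in\mathcal R$, and $g$ agrees with $h$ on $S$, $T$, and $S\cap T$. The quantity $h(S)+h(T)-h(S\cap T)$ is at least $h(S\cup T)$ if $S\cup T\in\mathcal R$, and at least $c$ if not. ∎

**Proposition 2.3.** $\mathsf{entw}(H,X)\le\mathsf{locw}(H,X)\le\mathsf{subw}(H,X)$.

*Proof.* The polymatroid of Lemma 2.2 has width $c$, since every decomposition has a bag outside $\mathcal R$. This gives the second inequality.

For the first, let $h$ be almost entropic and edge-dominated, with width $w>1$. The family $\mathcal R=\{S:h(S)<w\}$ is unfinished. The restriction of $h$ to it lies in $\Gamma(\mathcal R)$, and has cost at least $w$ by submodularity. ∎

## 3 Intuition

Consider the Boolean 4-cycle query. Let $\mathcal R$ contain all sets of at most two variables, and let the variables be independent and uniform on $\sqrt N$ values. Every decomposition has a bag of size at least three, so $\mathcal R$ is unfinished. Every join that leaves $\mathcal R$ has at least $N^{3/2}$ tuples. Local entropic width is the height of the worst obstacle of this kind.

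Now suppose that an algorithm has made its relations uniform and finds that every remaining join is large. The analysis of Guanaco extracts a polymatroid from the relation sizes. This loses information, because each realized set holds an actual relation and so also obeys non-Shannon inequalities. We want to extract a local distribution.

Uniformity and $\pi$-consistency do not suffice for this. Take Boolean variables $u_1,u_2,u_3$, with a relation saying that exactly one of them equals 1. Place each $u_i$ on its own triangle of disequality relations. This configuration is $\pi$-consistent, and all its degrees are bounded. In a local distribution, however, the triangles force $\Pr[u_i=1]=1/2$ for every $i$, while the ternary relation forces these three probabilities to sum to 1.

We therefore search for nearly consistent distributions by reweighting tuples. If the search fails, its history gives a partition in which every surviving part is substantially smaller. If it succeeds, we repair the remaining discrepancies, and Definition 2.1 supplies a small join.

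Conversely, a local distribution can be turned into relations that are single orbits of a symmetric group. No generic split can separate the tuples of an orbit. This yields the matching lower bound.

## 4 Balance subroutine

Put $\eta=1/\lceil(\log N)^{1/3}\rceil$. A $\pi$-consistent configuration is *uniform* if

$$\mathrm{maxdeg}(T|S)\le N^{\eta}|F_T|/|F_S|\quad\text{for all }S\subseteq T\in\mathcal R.$$

It is *balanced* if there are distributions $\mu_S$ on the relations $F_S$ such that:

- **(B1)** $\mu_T|_S$ and $\mu_S$ have total variation distance at most $\eta$, for all $S\subseteq T\in\mathcal R$;
- **(B2)** $\mu_S(f)\le N^{3\eta}/|F_S|$, for all $S\in\mathcal R$ and $f\in F_S$.

The procedure Reweigh keeps a counter $c_{S,T}(f)$ for each $S\subsetneq T\in\mathcal R$ and $f\in F_S$. The counters determine

$$
k_S(f)=\sum_{T\supsetneq S}c_{S,T}(f)-\sum_{U\subsetneq S}c_{U,S}(f|_U),\qquad
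M_S=\sum_{f\in F_S}(1+\eta)^{k_S(f)},\qquad
\mu_S(f)=\frac{(1+\eta)^{k_S(f)}}{M_S}.
$$

In all algorithms below, choices among variable sets follow a fixed order.

**Algorithm 1.** Reweigh($C$); assumes that $C$ is $\pi$-consistent.

1. Set all counters to 0.
2. Repeat $\lceil\log N\rceil$ times:
   - If (B1) holds, return "balanced".
   - Otherwise, take a violating pair $S\subsetneq T$. Let $A=\{f\in F_S:\mu_S(f)<\mu_T|_S(f)\}$, and increment $c_{S,T}(f)$ for every $f\in A$.
3. Split every $F_S$ according to the vector $(c_{S,T}(f))_{T\supsetneq S}$. Return all resulting configurations.

**Lemma 4.1.** *If Reweigh returns "balanced", then $C$ is balanced. Otherwise it returns polylogarithmically many configurations. After $\pi$-consistency is established, each of them either has an empty relation or has relations $F'_S$ with*

$$\prod_{S\in\mathcal R}|F'_S|\le N^{-\eta^2/3}\prod_{S\in\mathcal R}|F_S|.$$

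*Proof.* The distributions start uniform, and a round multiplies any probability by at most $1+\eta$. Since $(1+\eta)^{\lceil\log N\rceil}\le N^{3\eta}$, condition (B2) always holds. This proves the first claim. The bound on the number of configurations holds because every counter is at most $\lceil\log N\rceil$.

Consider a round that increments counters. Put $p=\mu_S(A)$ and $q=\mu_T|_S(A)$, so that $q-p>\eta$. The round multiplies $M_S$ by $1+\eta p$ and $M_T$ by $(1+\eta(1-q))/(1+\eta)$. It changes no other $M_U$. As $p+(1-q)<1-\eta$, the product of the two factors is at most

$$\frac{1+\eta(1-\eta)+\eta^2/4}{1+\eta}\le1-\frac{\eta^2}{3}.$$

Initially $M_S=|F_S|$. On reaching line 3, we thus have $\prod_S M_S\le N^{-\eta^2/3}\prod_S|F_S|$.

Now take a returned configuration that has been made $\pi$-consistent. Each $c_{S,T}$ is constant on $F'_S$. By $\pi$-consistency, each $k_S$ is then a constant $\kappa_S$ on $F'_S$. Every counter occurs once with each sign in $\sum_S\kappa_S$, so this sum is 0. Hence

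$$\prod_S|F'_S|=\prod_S|F'_S|(1+\eta)^{\kappa_S}\le\prod_S M_S.\qquad∎$$

The subroutine Balance adds Reweigh to the Cleanup subroutine of [1]. Line 2 below and the potential function in its analysis are taken from [1], which follows Marx [15].

**Algorithm 2.** Balance($C$).

1. Establish $\pi$-consistency. If a relation is empty, return $\emptyset$.
2. If a pair $S\subseteq T$ violates uniformity, split $F_S$ into the tuples with at most $N^{\eta/2}|F_T|/|F_S|$ extensions in $F_T$ and the remaining tuples. Return the union of Balance on the two parts.
3. If Reweigh($C$) returns "balanced", return $\{C\}$.
4. Otherwise, return the union of Balance on the configurations that Reweigh returned.

**Theorem 4.2.** *Suppose that $C$ realizes each edge by a relation of size at most $N$. Then Balance($C$) returns $N^{o(1)}$ uniform and balanced configurations whose answer sets partition that of $C$. Its recursion tree has $N^{o(1)}$ nodes, and its running time is $N^{o(1)}$ times the size of $C$.*

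*Proof.* The returned configurations are uniform and balanced by Lemma 4.1, and every split partitions the answers. To bound the recursion, evaluate the potential

$$\Phi=\prod_{S\subseteq T\in\mathcal R}\mathrm{maxdeg}(T|S)$$

after line 1. Each variable takes at most $N$ values, so $1\le\Phi\le N^{O(1)}$. Removing tuples increases no factor. The factors with $S=\emptyset$ are the relation sizes.

In the first part created by line 2, $\mathrm{maxdeg}(T|S)$ drops by a factor of at least $N^{\eta/2}$. In the second part, $|F_S|$ drops by at least that factor. In line 4, the product of the relation sizes drops by a factor of at least $N^{\eta^2/3}$.

The recursion depth is therefore $O(\eta^{-2})$. The branching is polylogarithmic, so the tree has $N^{o(1)}$ nodes. Each node takes linear time up to a polylogarithmic factor, as all weights are rationals with polylogarithmically many bits. ∎

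## 5 Vicuña algorithm

For each family that contains all bags of some decomposition, fix one such decomposition. This gives a finite list of decompositions.

**Algorithm 3.** Vicuña($C_0$).

1. Call Recurse($C_0$).
2. For each decomposition on the list and each of its bags, take the union of the relations recorded for that decomposition and bag.
3. Run the Yannakakis algorithm on each decomposition, and return the union of the results.

**Algorithm 4.** Recurse($C$). For each configuration returned by Balance($C$), do the following.

1. If it realizes all bags of a decomposition, record its relations on the bags of the fixed decomposition.
2. Otherwise, choose a pair $S,T$ that leaves its family of realized sets and minimizes $|F_S||F_T|/|F_{S\cap T}|$. Add the relation $F_S\bowtie F_T$, and call Recurse on the result.

Merging the records by decomposition, as is also done in [10], ensures that each output tuple is produced only a constant number of times.

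The analysis needs exact consistency, whereas (B1) is approximate. The following lemma closes this gap. The algorithm never carries out its construction.

**Lemma 5.1** (repair). *Let $\mathcal R$ be closed under subsets, and let $(\mu_S)_{S\in\mathcal R}$ be distributions over a domain $D$ that satisfy (B1). There is a local distribution $(\nu_S)$ over $D\cup\{*\}$ with $\|\nu_S-\mu_S\|_1=O(\eta)$ for all $S\in\mathcal R$.*

*Proof.* Given a measure $\sigma$ on assignments to a superset of $W$, let $J_W\sigma$ be the measure on assignments to $V$ obtained by keeping the values on $W$ and writing $*$ elsewhere. Define the signed measure

$$\theta=\sum_{U\in\mathcal R}\ \sum_{W\subseteq U}(-1)^{|U\setminus W|}J_W\mu_U .$$

Fix $S\in\mathcal R$. If $U$ contains a variable $v\notin S$, then the terms for $W$ and $W\cup\{v\}$ cancel in the marginal on $S$, for every $W\subseteq U\setminus\{v\}$. So only the sets $U\subseteq S$ contribute to $\theta|_S$. Taking $S=\emptyset$ shows that $\theta$ has total mass 1.

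In the contributing terms, replace $J_W\mu_U$ by $J_W\mu_W$. By (B1), this changes the sum by at most $\beta=2\cdot3^{|V|}\eta$ in $\ell_1$ norm. After the replacement, the marginal on $S$ equals $\mu_S$, by inclusion–exclusion. Hence $\|\theta|_S-\mu_S\|_1\le\beta$.

In particular, the negative part $(\theta|_S)^-$ has mass at most $\beta$. Let $\lambda=\sum_{S\in\mathcal R}J_S(\theta|_S)^-$. This is a nonnegative measure of some mass $k\le2^{|V|}\beta$. Define

$$\nu_S=\frac{(\theta+\lambda)|_S}{1+k}.$$

Each $\nu_S$ is nonnegative and has mass 1. The $\nu_S$ are consistent, because they are marginals of a single signed measure. Finally, $\|\nu_S-\mu_S\|_1\le\beta+2k$. ∎

**Lemma 5.2** (small joins). *Every join performed in line 2 of Recurse has size at most $N^{\mathsf{locw}(H,X)+O(\eta)}$.*

*Proof.* The configuration is uniform and balanced, and its family $\mathcal R$ is unfinished. Let $(\mu_S)$ witness that it is balanced. By (B2),

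$$\log|F_S|-3\eta\log N\le\mathsf{Ent}(\mu_S)\le\log|F_S|.$$

Apply Lemma 5.1, with $D$ the set of $O(N)$ values that occur. Two distributions at total variation distance $\tau$ on a set of size $K$ have entropies within $\tau\log K+1$ of each other. Therefore the function $h(S)=\mathsf{Ent}(\nu_S)/\log N$ lies in $\Gamma(\mathcal R)$ and satisfies

$$\big|h(S)-\log_N|F_S|\big|\le a\eta$$

for a constant $a$.

The function $h/(1+a\eta)$ is edge-dominated, so $\mathsf{cost}(h)\le(1+a\eta)\,\mathsf{locw}(H,X)$. Thus the chosen pair satisfies $|F_S||F_T|/|F_{S\cap T}|\le N^{\mathsf{locw}(H,X)+O(\eta)}$. By uniformity,

$$|F_S\bowtie F_T|\le|F_S|\cdot\mathrm{maxdeg}(T|S\cap T)\le N^{\eta}\frac{|F_S||F_T|}{|F_{S\cap T}|}.\qquad∎$$

**Theorem 5.3.** *For every fixed $H$ and $X$, Vicuña lists the restrictions to $X$ of the answers of its input in time*

$$N^{\mathsf{locw}(H,X)+o(1)}+O(\mathsf{OUT}).$$

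*Its recursion is a generic plan with $N^{o(1)}$ leaves and peak at most $N^{\mathsf{locw}(H,X)+o(1)}$.*

*Proof.* Each answer of the input survives along one branch, so it lies in the join of the merged relations of some decomposition. Conversely, by $\pi$-consistency, a recorded tuple satisfies the input relation of every edge inside its bag. Every edge lies in a bag, so each tuple in the join of the merged relations is an answer. This proves correctness.

Each recursive call realizes a new set, so Recurse has depth at most $2^{|V|}$. By Theorem 4.2, the whole recursion has $N^{o(1)}$ nodes. Lemma 5.2 bounds the size of every relation, and each join takes time nearly linear in its input and output. There are constantly many runs of the Yannakakis algorithm, and each returns at most $\mathsf{OUT}$ tuples. Duplicates can be removed by radix sort. This proves the time bound.

Finally, configurations change only through projections, joins, and splits. Degrees and counters do not depend on the names of values. By induction, every relation and every part is preserved by all automorphisms of the input. ∎

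**Note 5.4** (degree constraints). Suppose that the inputs obey fixed constraints $\mathrm{maxdeg}(T|S)\le N^b$, each on the projection to $T$ of some input relation. Add the conditions $h(T)-h(S)\le b$ to Definition 2.1.

The function $h$ in Lemma 5.2 satisfies these conditions up to $O(\eta)$, since $|F_T|\le N^b|F_S|$. By compactness, its cost exceeds the constrained width by at most $o(1)$. So Theorem 5.3 holds with the constrained width, for the same algorithm. The truncation in Lemma 2.2 preserves the conditions. Hence this width is at most the larger of 1 and the degree-aware submodular width of [4].

## 6 Matching lower bound

**Theorem 6.1.** *Fix $H$, $X$, and $\epsilon>0$. There are inputs with arbitrarily large $N$ on which every generic plan has peak at least $N^{\mathsf{locw}(H,X)-\epsilon}$, whatever its number of leaves.*

*Proof.* The peak is always at least $N$, so assume $\mathsf{locw}(H,X)>1$. By Definition 2.1, there are an unfinished family $\mathcal R$ and a local distribution $(\mu_S)$, over a finite domain $D$, whose entropy function $h$ satisfies

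$$t:=\max_{e\in E}h(e)>0,\qquad\mathsf{cost}(h)>(\mathsf{locw}(H,X)-\epsilon)\,t.$$

The local distributions over $D$ form a rational polytope, and entropy is continuous. We may therefore take all probabilities to be rational. Let $m$ be a large multiple of their common denominator.

A map from $S$ to $D^m$ is a sequence of $m$ maps from $S$ to $D$. Let $O_S$ be the set of such sequences whose empirical distribution is $\mu_S$. The symmetric group on $m$ points acts on $D^m$ by permuting coordinates, and each $O_S$ is a single orbit.

Consistency gives $O_T|_S=O_S$ for $S\subseteq T$. By transitivity, all fibers of this projection have the same size. Stirling's formula gives $\log|O_S|=mh(S)-O(\log m)$. Hence, for all $S,T\in\mathcal R$,

$$|O_S\bowtie O_T|=\frac{|O_S||O_T|}{|O_{S\cap T}|}\ge2^{m(h(S)+h(T)-h(S\cap T))-O(\log m)}.\tag{2}$$

Take the input with $F_e=O_e$ for each edge $e$. It has $N=2^{mt-O(\log m)}$, and every permutation of coordinates is an automorphism of it. We walk down a generic plan while maintaining the following invariant:

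> Every realized set $S$ belongs to $\mathcal R$ and satisfies $F_S\supseteq O_S$.

A projection preserves the invariant. So does a join with $S\cup T\in\mathcal R$, because $O_{S\cup T}\subseteq O_S\bowtie O_T$. At a split of $F_S$, some part meets $O_S$. By genericity, that part contains $O_S$, and we follow it.

No leaf satisfies the invariant, since the $O_S$ are nonempty and $\mathcal R$ is unfinished. The walk must therefore reach a join of a pair that leaves $\mathcal R$. By (2), this join has size at least $N^{\mathsf{locw}(H,X)-\epsilon}$ when $m$ is large. ∎

## 7 Separations

Both queries in this section are Boolean. Each is built from a graph $G$, a polymatroid $\rho$ on its vertices, and a number $L$. Its hyperedges are the cliques $S$ of $G$ with $\rho(S)\le L$. Every edge of $G$ will qualify, and every clique lies in a bag of any tree decomposition. So the hypergraph and $G$ have the same decompositions.

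**Lemma 7.1.** *Let $P$ and $Z$ be disjoint cliques of $G$ such that $Z\cup\{v\}$ is a clique for every $v\notin P$. Every decomposition has a bag that contains $P\cup Z$, or a bag that contains some $p\in P$ and all its neighbors.*

*Proof.* The nodes whose bags contain $P$ form a nonempty subtree, and so do those whose bags contain $Z$. If the two subtrees meet, we are done.

Otherwise, let $t$ be the node of the first subtree closest to the second, and let $t'$ be the next node toward the second. Some $p\in P$ is missing from the bag of $t'$, so $p$ occurs only on the side of $t$. A neighbor $v\notin P$ of $p$ occurs on that side too. It also occurs on the other side, together with $Z$. Hence $v$ lies in the bag of $t$. ∎

### 7.1 Below submodular width

The core of the following example is the two-copy Vámos configuration that was used for disjunctive datalog rules in [4].

**Theorem 7.2.** *There is a hypergraph $H$ with $\mathsf{locw}(H)\le\mathsf{subw}(H)-2/51$.*

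*Proof.* The *core* has vertices $a,b,c,d,a',b',c',d'$. Its edges are $ab,ac,bc,ad,bd$ and their primed copies. Define nine *targets* $\Lambda_1,\dots,\Lambda_9$:

$$cd,\quad abc,\quad abd,\quad c'd',\quad a'b'c',\quad a'b'd',\quad aa',\quad bb',\quad cc'.$$

Add a clique $Z$ of four vertices, adjacent to the whole core. Add a clique $P$ that is a disjoint union of sets $K_1,\dots,K_9$ of size 16. Join every vertex of $K_j$ to every vertex of $\Lambda_j$.

On nonempty subsets of the core, let $\rho$ equal 2 on singletons, 3 on the ten edges, and 4 otherwise. This is a polymatroid, since $\rho(S)+\rho(T)-\rho(S\cap T)\ge4$ for all incomparable $S,T$. Let each vertex of $P\cup Z$ add 1 to $\rho$, and put $L=3$. By Lemma 7.1, $\rho$ has width at least 148. Thus $\mathsf{subw}(H)\ge148/3$.

Suppose that $w:=3\,\mathsf{locw}(H)>144+66/17$. Take $\mathcal R$ and $h$ attaining $\mathsf{locw}(H)$, and let $g$ be three times the polymatroid of Lemma 2.2. Every set with $g$-value below $w$ belongs to $\mathcal R$.

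Four edges cover the core, so its $g$-value is at most 12. Hence the core belongs to $\mathcal R$, and $g=3h$ is almost entropic on it. Add (1) for the two copies, and use $g(vv')\le g(v)+g(v')$ for $v=a,b,c$. This bounds a weighted sum of the $g(\Lambda_j)$, of total weight 17, by 66. So $g(\Lambda_j)\le66/17$ for some $j$.

All triples within $P$ or within $Z$ are hyperedges. Shearer's inequality gives

$$g(P\cup\Lambda_j)\le144+66/17,\qquad g(V\setminus K_j)\le128+4+12.$$

These two sets form a decomposition and both belong to $\mathcal R$, a contradiction. Hence $\mathsf{locw}(H)\le48+22/17=148/3-2/51$. ∎

### 7.2 Above entropic width

In Theorem 7.2, a plan can exploit (1) because it can realize the core without $P$. We now prevent this.

We use five parity checks, each involving every variable of $P\cup Z$. Each check is passed along a chain of variables that also carry irrelevant bits. A join that first exposes a check saves one bit, but pays for at least one irrelevant bit. A bag that already satisfies all five checks saves five bits, and needs to pay for only one chain at a time. The targets will force every almost entropic function of large width to have this saving.

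**The distribution.** Let $L$ be a sufficiently large multiple of 60. Take disjoint *blocks* $P_0,\dots,P_{14}$ of variables, called *atoms*. Each block has $(L-120)/10$ atoms of weight 5 and $(L-120)/12$ atoms of weight 6. Writing $\mathrm{wt}$ for total weight, we have $\mathrm{wt}(P_t)=L-120$. Take three further variables $x,y,z$, and put

$$P=\bigcup_tP_t,\qquad P^*=P_0\cup P_7\cup P_{14},\qquad Z=\{x,y,z\},\qquad w=\mathrm{wt}(P)+30.$$

Each atom is a bit string whose length is its weight. Each of $x,y,z$ is a string of ten bits. These strings are uniformly random subject to five checks: for $l=1,\dots,5$, the $l$-th bits of all variables in $P\cup Z$ have even parity.

For $1\le t\le14$, let $s^l_t$ be the parity of the $l$-th bits in blocks $P_0,\dots,P_{t-1}$. Here $x$ is counted with $P_0$, and $y$ with $P_7$. With fresh uniform bits $\alpha^l,\beta^l,\bar\alpha^l,\bar\beta^l$, define the variables

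$$
\begin{aligned}
a^l_t&=(s^l_t,\alpha^l),& b^l_t&=(s^l_t,\beta^l)&&\text{for }t\le7,\\
a^l_t&=(s^l_t,\bar\alpha^l),& b^l_t&=(s^l_t,\bar\beta^l)&&\text{for }t\ge8.
\end{aligned}
$$

The *chain* $W_l$ consists of these 28 variables. Write $A_t=\{a^1_t,\dots,a^5_t\}$, and define $B_t$ likewise. For $t$ in $I=\{1,\dots,6\}\cup\{8,\dots,13\}$, put

$$R_t=A_t\cup B_t\cup A_{t+1}\cup B_{t+1}.$$

Let $j$ index the pairs $(t,Y)$ in the following table. The number $r_j$ is the entropy of $R_t\cup Y$ given $P$.

| $t$ | $Y$ | $r_j$ |
|---|---|---|
| any $t\in I$ | $\emptyset$ | 15 |
| 1 | $A_s$ or $B_s$ for $s\ge8$; $\{y\}$; $\{z\}$ | 25 |
| 8 | $A_s$ or $B_s$ for $s\le7$; $\{x\}$ | 25 |
| 1 | $\{x\}$ | 20 |
| 8 | $\{z\}$ | 20 |
| 1 | $\{y\}\cup A_8$; $\{y\}\cup B_8$ | 30 |
| 8 | $\{x,y\}$ | 30 |

To check the table, condition on $P$. The $l$-th bits of $x,y,z$ are then uniform with a fixed sum. Up to a known constant, $s^l_t$ is the $l$-th bit of $x$ when $t\le7$, and that of $z$ when $t\ge8$.

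For each $j$, add a variable $d_j$ consisting of $30-r_j$ fresh uniform bits. Define the *target* $\Lambda_j=R_t\cup Y\cup\{d_j\}$. Let $\rho$ be the entropy function of the whole distribution. Then $\rho(P)=\mathrm{wt}(P)$, and $\rho(P\cup\Lambda_j)=w$ for every $j$.

**The graph.** For each $t\in I$, partition $P_t$ into sets $K_j$, one for each pair $j=(t,Y)$. There are at most 20 such pairs, so we can ensure $\mathrm{wt}(K_j)\ge L/30$. The graph $G$ has exactly the following adjacencies.

- $P$ is a clique, and each chain is a clique.
- Each atom of $P^*$ is adjacent to all other vertices.
- Each variable of $Z$ is adjacent to all other vertices outside $P$.
- Each atom of $K_j$ is adjacent to all of $\Lambda_j$.

Let $H$ be the hypergraph given by $G$, $\rho$, and $L$. The number of vertices outside $P$ does not depend on $L$.

**Lemma 7.3.** *The family $\mathcal R=\{S:P\cup Z\not\subseteq S\text{ and }\rho(S)<w\}$ is unfinished. Every pair that leaves it satisfies $\rho(S)+\rho(T)-\rho(S\cap T)\ge w$.*

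*Proof.* The family is closed under subsets and contains all hyperedges. By Lemma 7.1, every decomposition has a bag containing $P\cup Z$ or some $P\cup\Lambda_j$. Such a bag is not in $\mathcal R$.

Let $S,T$ leave $\mathcal R$. If $\rho(S\cup T)\ge w$, the claim follows from submodularity. Otherwise $P\cup Z\subseteq S\cup T$. Put $n=|P\cup Z|$.

By independence, $\rho=\rho_0+\rho_1+\dots+\rho_5$. For $l\ge1$, the function $\rho_l$ accounts for the chain $W_l$ and the $l$-th bits in $P\cup Z$. The modular function $\rho_0$ accounts for all remaining bits, and it contributes at least $w-5n$. It thus suffices to show, for each $l\ge1$, that

$$\rho_l(S)+\rho_l(T)-\rho_l(S\cap T)\ge n.$$

If $S\cup T$ meets $W_l$, the left side is at least $\rho_l(S\cup T)\ge(n-1)+1$, because each chain variable carries a fresh bit. Suppose it does not. Neither $S$ nor $T$ contains $P\cup Z$, and the $l$-th bits of any proper subset of $P\cup Z$ are independent. The left side then equals $n$. ∎

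**Lemma 7.4.** $\mathsf{entw}(H)<w/L$.

*Proof.* Suppose not. Then some almost entropic $h$ is at most $L$ on every hyperedge and has width at least $w$.

*Step 1: bounds from the hyperedges.* Call $Q\subseteq P$ *ample* if its atoms of weight 5 have total weight at least $L$, and so do its atoms of weight 6. Any $L/5$ atoms of weight 5 form a hyperedge, as do any $L/6$ atoms of weight 6. Applying Shearer's inequality to each kind gives $h(Q)\le\mathrm{wt}(Q)$ for ample $Q$. In particular,

$$\Delta:=\mathrm{wt}(P)-h(P)\ge0.$$

Let $U_1,\dots,U_k\subseteq P$ be disjoint, with the rest of $P$ ample. Subadditivity then gives

$$\mathrm{wt}(U_i)-h(U_i)\le\Delta/k\quad\text{for some }i.\tag{3}$$

For an integer $0\le b\le100$, a *$b$-filler* for $P_t$ is a set $U$ of weight $L-b$ with $P_t\subseteq U\subseteq P_t\cup P^*$. Fillers exist because every integer that is at least 20 is a sum of 5s and 6s. If $e\cup P_t$ is a clique and $\rho(e\mid P_t)\le b$, then $e\cup U$ is a hyperedge. Hence

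$$h(e\mid U)\le b+\mathrm{wt}(U)-h(U).\tag{4}$$

The blocks $P_0$ and $P_{14}$ have disjoint $b$-fillers inside $P^*$. So (3) and (4) give, for every clique $e$ outside $P$ with $\rho(e)\le100$,

$$h(e\mid P^*)\le\rho(e)+\Delta/2.\tag{5}$$

*Step 2: $\Delta$ is bounded.* Consider the star-shaped decomposition with center $P\cup Z$ and leaves

$$P\cup Z\cup W_l\quad(l=1,\dots,5),\qquad P^*\cup K_j\cup Z\cup\{d_j\}\quad(\text{all }j).$$

Each bag of the last kind is covered by five hyperedges, and $5L<w$. Therefore

$$h(P\cup Z\cup W_l)\ge w\quad\text{for some }l.\tag{6}$$

The set $Z\cup W_l$ is a clique with $\rho$-value at most $30+14+4=48$. By (5) and (6), we have $w\le\mathrm{wt}(P)-\Delta+48+\Delta/2$. Thus $\Delta\le36$.

*Step 3: every target is large.* The bags $P\cup\Lambda_j$ and $V\setminus K_j$ form a decomposition. The set $P\setminus K_j$ is ample and contains $P^*$. Applying (5) to each vertex outside $P$ gives

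$$h(V\setminus K_j)\le\mathrm{wt}(P)-L/30+\sum_{v\notin P}\big(\rho(v)+18\big).$$

The sum does not depend on $L$, so the right side is below $w$ for large $L$. It follows that $h(P\cup\Lambda_j)\ge w$, that is, $h(\Lambda_j\mid P)\ge30+\Delta$. Write $h'=h(\cdot\mid P)$. Applying (5) to $d_j$, we obtain

$$h'(R_t\cup Y)\ge r_j+\Delta/2\quad\text{for every pair }j=(t,Y).\tag{7}$$

*Step 4: $\Delta=0$.* The following table lists sets $e$ and blocks to which (4) applies.

| $e$ | block | $b$ |
|---|---|---|
| $\{a^l_t,a^l_{t+1}\}$ or $\{b^l_t,b^l_{t+1}\}$, for $t\in I$ | $P_t$ | 2 |
| $\{a^l_t,b^l_t,a^l_{t+1},b^l_{t+1}\}$, for $t\in I$ | $P_t$ | 3 |
| $\{x,a^l_1\}$ or $\{x,b^l_1\}$ | $P_0$ | 11 |
| $\{z,a^l_{14}\}$ or $\{z,b^l_{14}\}$ | $P_{14}$ | 11 |
| $\{u,y,v\}$, for $u\in\{a^l_7,b^l_7\}$ and $v\in\{a^l_8,b^l_8\}$ | $P_7$ | 13 |

Choose disjoint 3-fillers for the twelve blocks $P_t$ with $t\in I$. They use only a bounded part of $P^*$, so the rest of $P$ is ample. By (3), (4), and the second row, some $t\in I$ has $h'(R_t)\le15+5\Delta/12$.

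On the other hand, (7) gives $h'(R_t)\ge15+\Delta/2$. Hence $\Delta=0$. Now (3) with $k=1$ and (4) show that $h'(e)\le b$ in every row of the table.

*Step 5: the chains impose five checks.* We have $h'(R_t)\le15$ for all $t\in I$. The pairs with $r_j=25$ therefore show, by (7), that

$$h'(A_s),\ h'(B_s),\ h'(x),\ h'(y),\ h'(z)\ \ge10\quad\text{for all }s.$$

Each chain variable has $h'$-value at most 2, by the first row, and hence exactly 2. The same row then shows that $a^l_t$ and $a^l_{t+1}$ determine each other under $h'$, for $t\in I$. So $A_1,\dots,A_7$ are interchangeable in arguments of $h'$, as are $A_8,\dots,A_{14}$. Call these sets $A$ and $A'$, and define $B$ and $B'$ in the same way.

The table and submodularity give

$$h'(AB)\le15,\qquad h'(Ax)\le55-4h'(x)\le15,\qquad h'(AyA')\le65-4h'(y)\le25.$$

The last two bounds also hold with $B$ in place of $A$. By (7), we have $h'(ABx)\ge20$ and $h'(AByA')\ge30$. Apply (1) with $C=\{x\}$ and $D=\{y\}\cup A'$:

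$$h'(xyA')\le9\cdot15+2\cdot25-4\cdot20-30-5\cdot10=25.$$

The same argument gives $h'(xyB')\le25$.

On the other side, the table likewise bounds each of $h'(A'B')$, $h'(A'z)$, and $h'(B'z)$ by 15. By (7), we have $h'(A'B'z)\ge20$ and $h'(A'B'xy)\ge30$. Apply (1) to $A',B',\{z\},\{x,y\}$. The numbers are the same as before, so $h'(Z)\le25$.

Finally, under $h'$, the chain $W_l$ is determined by $a^l_1,b^l_1,a^l_{14},b^l_{14}$. Each of these four variables has conditional value at most 1 given $Z$. Hence $h'(Z\cup W_l)\le29$ for every $l$. This means $h(P\cup Z\cup W_l)\le w-1$, contradicting (6). ∎

The obstacle in Lemma 7.3 comes from a single distribution on all variables. This allows us to drop genericity.

**Theorem 7.5.** *There are a hypergraph $H$ and a constant $\gamma>0$ with $\mathsf{locw}(H)\ge\mathsf{entw}(H)+\gamma$. Moreover, there are inputs with arbitrarily large $N$ on which every plan with $\ell$ leaves, generic or not, has peak at least*

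$$N^{\mathsf{entw}(H)+\gamma}/\ell^2.$$

*Proof.* Put $\gamma=w/L-\mathsf{entw}(H)$, which is positive by Lemma 7.4. The function $\rho/L$ is edge-dominated, so Lemma 7.3 gives $\mathsf{locw}(H)\ge w/L$.

Our distribution is uniform on a vector space over $\mathbb F_2$. Let $\Omega$ be the $m$-th power of that space, so that each variable holds an $m$-tuple of values. Then $|\Omega|_S|=2^{m\rho(S)}$, and each projection has fibers of equal size. Take the input with $F_e=\Omega|_e$. It has $N=2^{mL}$.

Every element of $\Omega$ is an answer and follows one branch of the plan. Some leaf therefore receives a set $\Omega'$ of at least $|\Omega|/\ell$ elements. Along its branch, $F_S\supseteq\Omega'|_S$ for all realized $S$. This leaf has no empty relation, so it realizes a decomposition. The branch thus contains a join of a pair $S,T$ that leaves the family of Lemma 7.3.

For $f\in\Omega|_{S\cap T}$, let $p_f$ be the fraction of its extensions in $\Omega$ that belong to $\Omega'$. Then $f$ has at least $p_f2^{m(\rho(S)-\rho(S\cap T))}$ extensions in $F_S$, and similarly for $F_T$. The average of the $p_f$ is at least $1/\ell$. By convexity and Lemma 7.3,

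$$|F_S\bowtie F_T|\ge2^{m(\rho(S)+\rho(T)-2\rho(S\cap T))}\sum_fp_f^2\ge\frac{2^{mw}}{\ell^2}=\frac{N^{w/L}}{\ell^2}.\qquad∎$$

## 8 Conclusion

Local entropic width is the exact worst-case exponent of generic plans, and a greedy algorithm attains it. Such plans benefit from every information inequality on a set of variables that they can realize, which can take them below submodular width. They need not benefit from inequalities that span larger sets, which can keep them above entropic width. Three questions remain.

*Arbitrary partitions.* Theorem 6.1 assumes genericity, and Theorem 7.5 dispenses with it for one query. Does the bound $N^{\mathsf{locw}-\epsilon}$ hold for every query against all plans with $N^{o(1)}$ leaves?

*Computed attributes.* Plans cannot introduce new variables. The hard inputs of Theorem 7.5 are linear, and the argument does not apply to an algorithm that extracts the parities $s^l_t$ as new columns. Whether some algorithm outside our model attains entropic width on every query is still open.

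*Computing the width.* We do not know whether local entropic width is computable. Vicuña does not need its value, but a query optimizer would need it to predict the worst-case running time.
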